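\documentclass[a4paper,11pt]{article}
\usepackage{amsmath, amsthm, amssymb}

\def\R{{\mathbb R}}
\def\C{{\mathbb C}}
\def\P{{\mathbb P}}
\def\E{{\mathbb E}}
\DeclareMathOperator*{\Ave}{Ave}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}

\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\numberwithin{equation}{section}

\title{A short proof of the Johnson-Lindenstrauss lemma for circulant matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Vyb\'\i ral \cite{V} showed that a partial Gaussian circulant matrix with random
column signs and $C\varepsilon^{-2}\log^2n$ rows is a Johnson-Lindenstrauss
embedding of $n$ points. We give a short proof, based on Khintchine's inequality
and an averaging identity. It needs no Fourier transform, no singular values and
no concentration inequality for quadratic forms. It also gives explicit constants
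and removes the assumption that $n$ is at least the ambient dimension.
\end{abstract}

{\bf AMS Classification: }{52C99, 60E15, 68Q01}

{\bf Keywords and phrases: }{Johnson-Lindenstrauss lemma, circulant matrix,
Khintchine's inequality, decoupling}

\section{Introduction}

Consider $n$ points of $\R^d$ and a number $\varepsilon\in(0,\frac12)$. By the lemma
of Johnson and Lindenstrauss \cite{JL}, some linear map $f:\R^d\to\R^k$, with $k$ of
order $\varepsilon^{-2}\log n$, preserves the squared norms of all these points up
to a factor $1\pm\varepsilon$. Hinrichs and Vyb\'\i ral \cite{HV} proposed to take
for $f$ a partial random circulant matrix with random column signs, which is cheap
to generate and to apply. They proved that $k\ge C\varepsilon^{-2}\log^3n$ rows are
enough. For Gaussian entries and $n\ge d$, Vyb\'\i ral \cite{V} lowered this to
$k\ge C\varepsilon^{-2}\log^2n$. The purpose of this note is to simplify the proof
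of his theorem.

The proof in \cite{V} is spectral. It writes $f(x)$ as a matrix, built from $x$ and
the signs, applied to a Gaussian vector. The operator norm of this matrix is bounded
through the Fourier diagonalisation of circulant matrices, a tail estimate for each
Fourier coefficient and a union bound over the $d$ frequencies. The singular value
decomposition then turns $\|f(x)\|_2^2$ into a weighted $\chi^2$ variable, whose
tails are controlled by two inequalities of Laurent and Massart \cite{LM}. Zhang and
Cheng \cite{ZC} follow the same plan, with a matrix concentration inequality in
place of the Fourier transform. Another route, through chaining and the restricted
isometry property \cite{KW,KMR}, leads to the condition
$k\ge C\varepsilon^{-2}\log n\,(\log\log n)^2\log^2d$, which is better for very
large $n$ and worse when $n$ is polynomial in $d$. Lower bounds are due to Freksen
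and Larsen \cite{FL}, cf.\ Remark \ref{rem1}.

Our argument may be summarised as follows. Let $X=f(x)$ for a unit vector $x$. After
decoupling, the main part of $\|X\|_2^2-1$ is an inner product
$\langle X',X''\rangle$ of two independent pieces of $X$. For fixed $X''$ this is a
bilinear form in independent variables, with variance at most $\|X''\|_2^2/k$. Its
$L_p$-norm is therefore at most $pk^{-1/2}\|X''\|_2$. Finally, the size of $X''$ is
controlled by the very quantity that we are estimating.

The closest earlier argument is that of \cite{HV}. The separation of the diagonal,
the decoupling in both families of variables and the use of Khintchine's inequality
all come from there. The difference lies in the order of integration. In \cite{HV},
Khintchine's inequality is applied to the signs of $X'$, to the signs of $X''$ and
then to the matrix entries, and each application costs one logarithm. We apply it
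only twice, both times to $X'$, and leave $X''$ intact. Bounding a moment in terms
of itself after decoupling is also a known device, see for example
\cite[Section 3]{KMR} and \cite{CJN}.

The following notation is used throughout.
\begin{itemize}
\item $k\le d$ are natural numbers and $\|\cdot\|_2$ is the Euclidean norm.
\item $a_u=\alpha_u+i\beta_u$, $u=0,\dots,d-1$, where all $\alpha_u$ and $\beta_u$
are independent standard real Gaussian variables. Thus $\E|a_u|^2=2$.
\item $\varkappa_0,\dots,\varkappa_{d-1}$ are Bernoulli variables (uniform on
$\{-1,1\}$), independent of each other and of $a$, and
$D_\varkappa={\rm diag}(\varkappa)$.
\item $M_{a,k}$ is the $k\times d$ matrix with the entry $a_{u-r}$ in row
$r=0,\dots,k-1$ and column $u=0,\dots,d-1$. Differences of indices are taken
modulo $d$.
\end{itemize}

\begin{thm}\label{thm1}
Let $\varepsilon\in(0,\frac12)$, $n\ge2$ and $x^1,\dots,x^n\in\C^d$. Suppose that
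\begin{equation}\label{eq:k}
k\ge1600\,\varepsilon^{-2}\log_2^2(3n),
\end{equation}
and put $f(x)=\frac1{\sqrt{2k}}M_{a,k}D_\varkappa x$. Then, with probability at
least $1-n2^{-\varepsilon\sqrt k/40}\ge2/3$,
\begin{equation}\label{eq:JL}
(1-\varepsilon)\|x^j\|_2^2\le\|f(x^j)\|_2^2\le(1+\varepsilon)\|x^j\|_2^2,
\qquad j=1,\dots,n.
\end{equation}
\end{thm}

Since $\log_2(3n)\le3\log_2n$, this contains \cite[Theorem 1.1]{V}, and the
hypothesis $n\ge d$ made there is not needed. The real version
\cite[Corollary 1.2]{V} is recovered as well.

\begin{cor}\label{cor1}
Let $\varepsilon$, $n$ and $k$ be as in Theorem \ref{thm1} and let
$x^1,\dots,x^n\in\R^{2d}$. Then \eqref{eq:JL} holds with probability at least $2/3$
for
$$
f(x)=\frac1{\sqrt{2k}}
\begin{pmatrix}M_{\alpha,k}D_\varkappa&-M_{\beta,k}D_\varkappa\\
M_{\beta,k}D_\varkappa&M_{\alpha,k}D_\varkappa\end{pmatrix}x\in\R^{2k}.
$$
\end{cor}
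Indeed, this is the map of Theorem \ref{thm1} written in real and imaginary parts.

\section{Used techniques}

We need two classical facts, and we prove both. For a random variable or a random
vector $Z$ we write $\|Z\|_{L_p}=(\E\|Z\|_2^p)^{1/p}$. By Jensen's inequality,
conditional expectations do not increase this norm.

\subsection{Khintchine's inequality}

The first fact is Khintchine's inequality applied twice, cf.\ \cite[Lemma 2]{AK}.

\begin{lem}\label{lem1}
Let $B=\sum_{s,t}c_{st}\xi_s\eta_t$ be a finite sum with complex coefficients, where
all $\xi_s$ and $\eta_t$ are independent and each is a Bernoulli or a standard real
Gaussian variable. Then $\|B\|_{L_p}\le p\,\|B\|_{L_2}$ for every $p\ge2$.
\end{lem}

\begin{proof}
Let $L=\sum_sc_s\xi_s$ with $c_s\in\C$, and let $q=\lceil p/2\rceil\le p$. Expanding
$\E L^q\overline L^{\,q}$, we see that it does not decrease when each $c_s$ is
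replaced by $|c_s|$ and each $\xi_s$ by a Gaussian variable. Hence
$\E|L|^{2q}\le1\cdot3\cdots(2q-1)\,\|c\|_2^{2q}\le q^q\|c\|_2^{2q}$, and so
$\|L\|_{L_p}\le\sqrt p\,\|c\|_2$. We use this for $\xi$ with $\eta$ fixed, apply the
triangle inequality in $L_{p/2}$, and use it again for $\eta$:
\[
\|B\|_{L_p}^2
\le p\,\Bigl\|\sum_s\Bigl|\sum_tc_{st}\eta_t\Bigr|^2\Bigr\|_{L_{p/2}}
\le p\sum_s\Bigl\|\sum_tc_{st}\eta_t\Bigr\|_{L_p}^2
\le p^2\sum_{s,t}|c_{st}|^2.
\]
The last sum equals $\|B\|_{L_2}^2$.
\end{proof}

\subsection{Sums of Gaussian squares}

The second fact is a crude bound for the length of one column of $M_{a,k}$.

\begin{lem}\label{lem2}
Let $T=\frac1m\sum_{s=1}^mg_s^2$ with independent standard real Gaussian variables
$g_s$. Then $\|T-1\|_{L_p}\le2p/\sqrt m$ for every $p\ge2$.
\end{lem}

\begin{proof}
Let $h$ be an independent copy of $g$. Then $T-1=\E(B\,|\,g)$, where
$$
B=\frac1m\sum_{s=1}^m(g_s^2-h_s^2)
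=\frac2m\sum_{s=1}^m\frac{g_s+h_s}{\sqrt2}\cdot\frac{g_s-h_s}{\sqrt2}.
$$
The $2m$ variables $(g_s\pm h_s)/\sqrt2$ are independent and standard Gaussian, so
Lemma \ref{lem1} applies with $\|B\|_{L_2}=2/\sqrt m$.
\end{proof}

\section{Proof of Theorem \ref{thm1}}

Both inequalities in \eqref{eq:JL} follow from one moment estimate. The identity
\eqref{eq:split} in its proof is the usual decoupling by random subsets,
cf.\ \cite{BT,RV}, carried out for $a$ and $\varkappa$ at once.

\begin{lem}\label{lem3}
Let $x\in\C^d$ be a unit vector, let $p\ge2$ and suppose that
$\delta:=p/\sqrt k\le1/80$. Then
$$
N:=\bigl\|\,\|f(x)\|_2^2-1\bigr\|_{L_p}\le20\,\delta.
$$
\end{lem}

\begin{proof}
Put $X=f(x)$. For $I,J\subset\{0,\dots,d-1\}$ define $X^{I,J}\in\C^k$ by
$$
X^{I,J}_r=\frac1{\sqrt{2k}}\sum_{u:\ u-r\in I,\ u\in J}a_{u-r}\varkappa_ux_u,
\qquad r=0,\dots,k-1.
$$
This is the conditional expectation of $X$ given $(a_u)_{u\in I}$ and
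$(\varkappa_u)_{u\in J}$. As $t\le1+\frac12|t^2-1|$ for all real $t$, it follows that
\begin{equation}\label{eq:size}
\|X^{I,J}\|_{L_p}\le\|X\|_{L_p}\le1+N/2.
\end{equation}

No variable occurs twice in a column of $M_{a,k}$, so the $kd$ products
$a_{u-r}\varkappa_u/\sqrt2$ are orthonormal in $L_2$. For a fixed $w\in\C^k$ we thus
have $\E|\langle X^{I,J},w\rangle|^2\le\frac1k\sum_{r,u}|w_r|^2|x_u|^2=\|w\|_2^2/k$.
Since $\langle X^{I,J},w\rangle$ is a bilinear form in $(\alpha,\beta)$ and
$\varkappa$, Lemma \ref{lem1} gives
$$
\|\langle X^{I,J},w\rangle\|_{L_p}\le\delta\,\|w\|_2.
$$
Let $I^c$ and $J^c$ be the complements of $I$ and $J$. The vector $X^{I^c,J^c}$ is
independent of $X^{I,J}$, so we may condition on it and take it for $w$. By
\eqref{eq:size},
\begin{equation}\label{eq:inner}
\|\langle X^{I,J},X^{I^c,J^c}\rangle\|_{L_p}\le\delta\,\|X^{I^c,J^c}\|_{L_p}
\le\delta\,(1+N/2).
\end{equation}

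Now let $T_u=\frac1{2k}\sum_{r=0}^{k-1}|a_{u-r}|^2$ and let $\Ave$ denote the
average over all pairs $(I,J)$. Then
\begin{equation}\label{eq:split}
\|X\|_2^2=\sum_{u=0}^{d-1}|x_u|^2\,T_u
+16\Ave_{I,J}\,\langle X^{I,J},X^{I^c,J^c}\rangle.
\end{equation}
Indeed, $\|X\|_2^2$ is the sum of the terms
$\frac1{2k}a_{u-r}\varkappa_ux_u\,\overline{a_{v-r}\varkappa_vx_v}$ over all
$r,u,v$. Such a term occurs in $\langle X^{I,J},X^{I^c,J^c}\rangle$ exactly when
$$
u-r\in I,\qquad v-r\notin I,\qquad u\in J,\qquad v\notin J.
$$
If $u\ne v$, this holds for one sixteenth of all pairs $(I,J)$. If $u=v$, it never
holds, and these terms make up the first sum in \eqref{eq:split}.

We subtract $1=\sum_u|x_u|^2$ from \eqref{eq:split} and take $L_p$-norms. Lemma
\ref{lem2} with $m=2k$ gives $\|T_u-1\|_{L_p}\le2\delta$. With \eqref{eq:inner} and
the triangle inequality, we get
$$
N\le2\delta+16\,\delta\,(1+N/2)\le18\,\delta+N/10.
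$$
Gaussian variables have all moments, so $N$ is finite. Hence $N\le20\,\delta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm1}]
Take $p=\varepsilon\sqrt k/40$. Then $\delta=\varepsilon/40\le1/80$, and
$p\ge\log_2(3n)\ge2$ by \eqref{eq:k}. For every unit vector $x$, Lemma \ref{lem3}
gives $N\le\varepsilon/2$, and Markov's inequality yields
\begin{equation}\label{eq:tail}
\P\Bigl(\bigl|\,\|f(x)\|_2^2-1\bigr|>\varepsilon\Bigr)\le(N/\varepsilon)^p
\le2^{-\varepsilon\sqrt k/40}\le\frac1{3n}.
\end{equation}
It remains to sum this over the vectors $x^j/\|x^j\|_2$ with $x^j\ne0$.
\end{proof}

\begin{rem}\label{rem1}
(i) We used only that the entries of $M_{a,k}$ are taken from a family of
independent variables, none of which occurs twice in a row or twice in a column.
The proof therefore also covers any $k$ distinct rows of the full circulant matrix,
Toeplitz and Hankel matrices, and convolutions on an arbitrary finite group.

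(ii) The $a_u$ may also be real Gaussian or Bernoulli variables, with $\sqrt{2k}$
replaced by $\sqrt k$ and with the same constants. In the first case Lemma
\ref{lem2} is used with $m=k$, and in the second case $T_u=1$. For Bernoulli
variables and small $\varepsilon$, Freksen and Larsen \cite{FL} exhibit a unit
vector for which the probability in \eqref{eq:tail} is at least
$2^{-C\varepsilon\sqrt k}$. In that case the exponent in \eqref{eq:tail} is thus
optimal up to a constant factor.
\end{rem}

\end{document}
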